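# Momentum Is Minimax Optimal under Bounded Adaptive Learning Rates: A Lower Bound for Every First-Moment Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The UAdam theorem of Jiang, Liu, Xu and Mandic shows that a single momentum recursion converges under every coordinatewise learning-rate rule with values in $[\eta_l,\eta_u]$. We determine, up to absolute constants, the best possible theorem of this kind. Let $K=\eta_u/\eta_l$, and replace the momentum by an arbitrary function of the past stochastic gradients. Under the same assumptions, finding an $\varepsilon$-stationary point then requires
$$\Omega\Big(\frac{L\Delta}{\varepsilon^2}\Big(K+K^2D_1+\frac{K^2D_0}{\varepsilon^2}\Big)\Big)$$
iterations, where $D_0,D_1$ are the weak growth constants. The leading term is $K^2$ times the classical oracle lower bound. UAdam itself attains the bound once its stepsize condition is relaxed, which lowers the known factor $K^{5/2}$ to $K^2$. If the first moment may also read the past learning rates, the optimal complexity falls to $\Theta\big(L\Delta\varepsilon^{-2}(K+D_1+D_0\varepsilon^{-2})\big)$.

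## 1. Introduction

Neural networks are usually trained by applying a stochastic gradient method to a non-convex problem
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi[f(x,\xi)].\tag{1}$$
Adam (Kingma and Ba, 2015) and its variants build each step from two modules. A first moment turns the stochastic gradients $g_1,\dots,g_t$ into a direction $\bar m_t$, and a second moment turns them into a vector $\eta_t$ of learning rates. The UAdam framework of Jiang et al. (2023) fixes the first module and leaves the second free:
$$\text{UAdam: }\begin{cases}m_t=\beta m_{t-1}+(1-\beta)g_t,\quad m_0=0,\\ \bar m_t=m_t-(1-\beta)\lambda\,(m_t-g_t),\\ \eta_t=h_t(g_1,\dots,g_t),\\ x_{t+1}=x_t-\eta_t\bar m_t,\end{cases}\tag{2}$$
where $\beta\in[0,1)$ and $\lambda\in[0,1/(1-\beta)]$. Their theorem bounds the average squared gradient by $\mathcal O(1/T)+\mathcal O((1-\beta)D_0)$. It requires of $h_t$ only that its entries lie in $[\eta_l,\eta_u]$.

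The constants in this bound grow with $K=\eta_u/\eta_l$, and $K$ can be very large. For Adam with gradient bound $G$ and stabilizer $\epsilon_0$, the framework gives $K=1+G/\epsilon_0$. One might hope to reduce this cost with a better first moment, based for instance on clipping, medians, sign tests or several time scales. We prove that in high dimension no such design improves on (2) by more than a constant factor.

### 1.1. Related work

Guo et al. (2021) analyzed Adam-type methods using only upper and lower bounds on the learning rates, together with a variance recursion of Wang et al. (2017). Jiang et al. (2023) extended that analysis to the momentum family (2). After tuning, the leading term in both works is $K^{5/2}L\Delta D_0\varepsilon^{-4}$.

The closest lower bound is $\Omega(L\Delta D_0\varepsilon^{-4})$, due to Arjevani et al. (2023). It applies to all algorithms, but these choose their query points exactly, so $K$ does not appear. Other negative results concern particular recursions. They include the divergence examples of Reddi et al. (2018) and Zhang et al. (2022), and the lower bounds of Drori and Shamir (2020), Crawshaw and Liu (2025) and Kim (2026). Such results leave open whether a different first moment does better. We know of no earlier lower bound that grows with $K$ and covers all first-moment rules.

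Our construction borrows several tools. Gated chains, hidden directions and the soft projection with a quadratic penalty come from Carmon et al. (2020). Masking a gradient by a Bernoulli variable comes from Arjevani et al. (2023). We also use mirror maps and resisting oracles (Nemirovski and Yudin, 1983), coordinatewise testing in the style of Assouad (1983), and noise calibrated to the sensitivity of an average (Dwork et al., 2006). The upper bound in Appendix A is an application of error feedback (Stich and Karimireddy, 2019).

**Table 1.** Iteration counts divided by $L\Delta/\varepsilon^2$, where $V=D_1+D_0/\varepsilon^2$.

| Result | Methods covered | Bound |
|---|---|---|
| Jiang et al. (2023) | UAdam | $\mathcal O(K^2+K^{5/2}V)$ |
| Arjevani et al. (2023), $D_1=0$ | all algorithms | $\Omega(1+V)$ |
| **Theorem 4.1** | **all first-moment rules** | $\Omega(K+K^2V)$ |
| **Theorem 4.2** | **UAdam** | $\mathcal O(K+K^2V)$ |
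| Corollary 4.1 | rules that read past learning rates | $\Theta(K+V)$ |

### 1.2. Contributions

- We prove a lower bound with the factor $K^2$ for every deterministic first-moment rule, including nonlinear, time-varying rules with unlimited memory. The hard problem has the form (1) with independent samples.
- We match this bound with UAdam, without logarithmic losses. Hence the whole trade-off between its $\mathcal O(1/T)$ term and its convergence neighborhood is optimal.
- We show that the factor $K^2$ comes from the separation of the two modules. It disappears from the stochastic term when past learning rates are fed back into the first moment.

Section 2 lists the assumptions. Section 3 defines the algorithm class and the hard instance, Section 4 proves the results, and Section 5 concludes.

## 2. Preliminaries

**Notations.** We write $[T]=\{1,\dots,T\}$ and use $\|\cdot\|$ for the Euclidean norm. Products of vectors are coordinatewise, and $e_d$ is the last unit vector. The samples $\xi_t$ are independent copies of $\xi$, and $g_t=\nabla f(x_t,\xi_t)$. Expectation given the past is denoted by $\mathbb E_t$. The symbols $c,c_0,C,C_1,C_2,L_0$ denote positive absolute constants.

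A problem is *admissible* if it satisfies the following three assumptions.

**Assumption 2.1.** The gradient $\nabla f$ is $L$-Lipschitz, and $f(x_1)-\inf f\le\Delta$.

**Assumption 2.2.** For all $x$, $\mathbb E[\nabla f(x,\xi)]=\nabla f(x)$.

**Assumption 2.3.** For all $x$, $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le D_0+D_1\|\nabla f(x)\|^2$, where $D_0,D_1\ge0$.

Given $\varepsilon>0$, put $V=D_1+D_0/\varepsilon^2$. The goal is
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\varepsilon^2.\tag{3}$$

## 3. First-moment rules and the hard instance

### 3.1. The algorithm class

A *first-moment rule* is any sequence of measurable maps $\mathcal M_t:(\mathbb R^d)^t\to\mathbb R^d$. It may depend on $d,L,\Delta,D_0,D_1,\eta_l,\eta_u,\varepsilon$ and $T$. Together with a *learning-rate rule* $(h_t)$, it generates
$$\bar m_t=\mathcal M_t(g_1,\dots,g_t),\qquad \eta_t=h_t(g_1,\dots,g_t),\qquad x_{t+1}=x_t-\eta_t\bar m_t.\tag{4}$$

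**Assumption 3.1.** Every learning-rate rule takes values in $[\eta_l,\eta_u]^d$, where $\eta_l>0$ and $K=\eta_u/\eta_l\ge2$.

A *feedback rule* is defined like a first-moment rule, except that $\mathcal M_t$ also receives $\eta_1,\dots,\eta_{t-1}$.

**Remark 3.1.** Minibatching is included in (4), since a rule may output $\bar m_t=0$ while it collects samples. As in the UAdam theorem, one first-moment rule must work for all learning-rate rules. If $h_t$ were known in advance, the first moment could simply divide by it.

For the construction we normalize $\eta_l=1/2$ and $\eta_u=K/2$. Its parameters are positive integers $N,M,n$ with $M\le K/2$, and a noise level $\nu>0$.

The idea is as follows. The objective has $N$ stages. To pass a stage, the algorithm must place a constant fraction of $M\approx K/2$ coordinates in certain windows. The learning rate is large inside a window, so a coordinate lies there with probability of order $1/K$. Typically only $\mathcal O(1)$ undiscovered coordinates are in their windows, and the whole variance budget can be spent on hiding them. Each is then noticed with probability of order $1/(KV)$ per query. A stage should therefore take about $K^2V$ queries.

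### 3.2. The objective

Let $W=(0,1/64)+\mathbb Z$. Fix smooth $1$-periodic functions $\psi,\chi$ with
$$|\psi|\le1,\qquad 0\le\chi\le1,\qquad \chi=0\text{ outside }W,\qquad \psi'=1\text{ wherever }\chi<1.$$
To obtain them, let $\chi$ be a periodic bump that equals $1$ on a subinterval of $(0,1/64)$. Then let $\psi(0)=0$, and let $1-\psi'$ be a nonnegative periodic bump of unit mass supported in that subinterval. Outside $W$ we have $\chi=\chi'=0$ and $\psi'=1$.

Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Fix $\mu\in(0,1]$ with $\mu\|\Gamma'\|_\infty\|\chi'\|_\infty\le1/2$.

Let $d>N(M+n)$. Split the first $N(M+n)$ coordinates of $x$ into blocks $z_j\in\mathbb R^M$ and $w_j\in\mathbb R^n$, $j\in[N]$. For $u_1,\dots,u_N\in\{\pm n^{-1/2}\}^n$, define
$$P_j=\frac1M\sum_{i=1}^M\psi(\sqrt M z_{j,i}),\qquad Q_j=\frac1M\sum_{i=1}^M\chi(\sqrt M z_{j,i}),\qquad Y_j=\frac{\langle u_j,w_j\rangle}{\sqrt{1+\|w_j\|^2}}.$$
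Set $G_1=1$ and $G_j=\Gamma(Y_{j-1})$ for $j\ge2$, and let $H_j=P_j-2-\mu\Gamma(Q_j)Y_j\in[-4,0]$. For $0\le j\le N$, put
$$F_j=\sum_{k=1}^jG_kH_k+\frac\mu2\sum_{k=1}^N\|w_k\|^2,\qquad F=F_N.\tag{5}$$

### 3.3. The learning rates

Let $X:\mathbb R\to\mathbb R$ be continuous, with
$$X(\phi+1)=X(\phi)+1,\qquad X(0)=0,\qquad X\big(\tfrac1{64M}\big)=\tfrac1{64},$$
and affine on $[0,\frac1{64M}]$ and on $[\frac1{64M},1]$. Its slopes lie in $[63/64,M]$.

For $\omega\in[64M]^{N\times M}$, let $\Phi_\omega:\mathbb R^d\to\mathbb R^d$ replace each $z$-coordinate $q_{j,i}$ of its argument $q$ by
$$M^{-1/2}X\Big(\sqrt M q_{j,i}+\frac{\omega_{j,i}}{64M}\Big),$$
and keep the other coordinates. This bijection has the following property.

> **(W)** For fixed $q,j,i$, at most one of the $64M$ values of $\omega_{j,i}$ makes $x=\Phi_\omega(q)$ satisfy $\sqrt M z_{j,i}\in W$.

Let $\theta_t=\theta_t(g_1,\dots,g_t)\in[2/3,1]$ be functions that do not depend on $(\omega,u)$. They are arbitrary until Lemma 4.5. Set
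$$q_1=0,\qquad q_{t+1}=q_t-\theta_t\bar m_t,\qquad x_t=\Phi_\omega(q_t).\tag{6}$$
Then $x_{t+1}=x_t-\eta_t\bar m_t$, where each entry of $\eta_t$ is either $\theta_t$ or $\theta_t$ times a difference quotient of $X$. These entries lie in $[1/2,M]$. For each fixed $\omega$, (6) is therefore an instance of (4) that satisfies Assumption 3.1.

### 3.4. The stochastic gradients

We first describe an oracle with an internal state. Lemma 4.5 removes the state.

For $y\in\mathbb R$, define a law $\mathcal K(y)$ as follows. Draw $Z$ with density $\cos^2(\pi z/2)$ on $[-1,1]$. Then round $y+\nu Z$ at random, without bias, to a neighboring point of $\nu\mathbb Z$. This law has mean $y$ and finite support contained in $[y-2\nu,y+2\nu]$.

The state is a pair $(j,A)$ with $j\in[N]$, $A\subset[M]$ and $|A|<M/8$. It starts at $(1,\emptyset)$, and we call $j$ the *phase*. At the current point $x$, let
$$S=\{i\in[M]\setminus A:\ \sqrt M z_{j,i}\in W\}.$$
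Let $v$ be $\nabla P_j$ with its $z_{j,i}$-entries, $i\in S$, replaced by $M^{-1/2}$. Put
$$R=G_j(\nabla P_j-v)-\mu\nabla\big[G_j\Gamma(Q_j)Y_j\big].\tag{7}$$

At each iteration the oracle independently draws $O\sim\mathcal K(P_j)$, a uniform sign $\varsigma$, and one coin for each $i\in[M]$. Each coin *fires* with probability $p_0=1/(1+M\nu^2)$. Let $B=1$ if a coin indexed by $S$ fires, and $B=0$ otherwise. With $p=1-(1-p_0)^{|S|}$, the oracle returns
$$g=\nabla F_{j-1}+(O-2)\nabla G_j+G_jv+\frac Bp R+\nu B\varsigma\,e_d,\tag{8}$$
where $B/p=0$ if $S=\emptyset$. If $B=1$, all indices in $S$ are said to be *exposed*.

The state changes only when the iterate moves, that is, when $\bar m_t\ne0$. The indices exposed at the point being left are then added to $A$. If this gives $|A|\ge M/8$, the phase ends and the state becomes $(j+1,\emptyset)$. The process stops when phase $N$ ends.

## 4. Main results

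### 4.1. Technical lemmas

**Lemma 4.1.** There are absolute constants $L_0,c_0>0$ with the following properties.

1. The gradient $\nabla F$ is $L_0$-Lipschitz, and $F(x)-\inf F\le4N$ whenever all $w_k=0$.
2. If $j\in[N]$ and $Y_k(x)\le1/4$ for all $k\ge j$, then $\nabla F(x)=\nabla F_j(x)$ and $\|\nabla F(x)\|\ge c_0$.

*Proof.* The values, gradients and Hessians of $P_k,Q_k,Y_k$ are bounded in norm by absolute constants. The same is then true of $G_kH_k$. This term depends only on $(w_{k-1},z_k,w_k)$, so terms whose indices have equal parity involve disjoint variables. Hence $\nabla^2F$ is bounded by an absolute constant. The gap estimate follows from $-4\le G_kH_k\le0$.

In part 2, both $G_k$ and $\nabla G_k$ vanish for $k>j$, which gives $\nabla F=\nabla F_j$. Now let $k$ be the first index with $Y_k\le1/2$, so that $G_k=1$.

If $Q_k\le1/2$, at least $M/2$ indices $i$ have $\chi(\sqrt Mz_{k,i})<1$. For these indices,
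$$\frac{\partial F}{\partial z_{k,i}}=\frac{1-\mu\Gamma'(Q_k)Y_k\,\chi'(\sqrt Mz_{k,i})}{\sqrt M}\ge\frac1{2\sqrt M}.$$
Thus $\|\nabla F\|^2\ge1/8$.

If $Q_k>1/2$, then, with $H_{N+1}=0$,
$$\nabla_{w_k}F=\mu(w_k-a\nabla Y_k),\qquad a=1-\Gamma'(Y_k)H_{k+1}/\mu\in[1,a_0],$$
where $a_0$ is absolute. With $r=\sqrt{1+\|w_k\|^2}$, we have $\nabla Y_k=u_k/r-\langle u_k,w_k\rangle w_k/r^3$ and $\|\nabla Y_k\|\le1$.

Suppose that $w_k=a\nabla Y_k$. Then $w_k=su_k$ for a scalar $s$, and $s(1+s^2)^{3/2}=a\ge1$. But $Y_k\le1/2$ forces $s\le1/\sqrt3$, so $s(1+s^2)^{3/2}\le8/9$, a contradiction.

The norm $\|w_k-a\nabla Y_k\|$ is therefore positive whenever $Y_k\le1/2$ and $a\in[1,a_0]$. It is a continuous function of the three scalars $a,\|w_k\|,\langle u_k,w_k\rangle$, and it is at least $1$ when $\|w_k\|\ge a_0+1$. By compactness it has an absolute positive lower bound. ∎

**Lemma 4.2.** Given $(\omega,u)$ and the past, the vector (8) has mean $\nabla F_j(x)$, and $\mathbb E\|g-\nabla F_j(x)\|^2\le C_1\nu^2$.

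*Proof.* The first term of (7) has squared norm at most $C|S|/M$. The second term is bounded, and it vanishes unless $Q_j>1/4$. Since $Q_j\le(|A|+|S|)/M$, that inequality implies $|S|>M/8$. Hence
$$\|R\|^2\le C|S|/M.$$
In particular, $R=0$ when $S=\emptyset$. The formula for the mean now follows from (5), (7) and $\mathbb EO=P_j$.

For $S\ne\emptyset$, Bernoulli's inequality gives
$$\operatorname{Var}(B/p)=\frac1{(1-p_0)^{-|S|}-1}\le\frac{1-p_0}{|S|p_0}=\frac{M\nu^2}{|S|}.$$
So $BR/p$ has variance at most $C\nu^2$. The other two random terms have variances at most $4\nu^2\|\nabla G_j\|^2$ and $\nu^2$, and the three terms are uncorrelated. ∎

In the next two lemmas, $(\omega,u)$ is uniformly distributed and $\tau=\lfloor M^2\nu^2/4096\rfloor$. The first lemma is the main step. It must account for two sources of information about $\omega$: the exposures, and the noisy values of $P_j$.

**Lemma 4.3.** For each $j$, the probability that phase $j$ begins and lasts at most $\tau$ iterations is at most $1/2$.

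*Proof.* We may assume $\tau\ge1$. Condition on $u$, on the rows of $\omega$ other than the $j$-th, and on everything that happens before phase $j$ begins. Earlier answers do not involve $z_j$, so $\omega_{j,1},\dots,\omega_{j,M}$ remain independent and uniform.

Fix $i\in[M]$. We compare three versions of the phase, each stopped after at most $\tau$ iterations.

- Run I is the true process.
- Run II draws $O$ from $\mathcal K\big(P_j-\psi(\sqrt Mz_{j,i})/M\big)$ and is otherwise unchanged.
- Run III is Run II with coordinate $i$ always treated as lying outside $W$. Thus $i\notin S$, and the values $\chi=\chi'=0$, $\psi'=1$ are used for this coordinate.

Run III, together with its coins, is independent of $\omega_{j,i}$.

*Comparison of I and II.* The square root of the density of $Z$ is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2/4$. The Hellinger affinity between $Z$ and $Z+\delta$ is therefore at least $1-\pi^2\delta^2/8$. Random rounding cannot decrease affinity. Hence $\mathcal K(y)$ and $\mathcal K(y')$ have affinity at least $1-\pi^2/(8M^2\nu^2)$ when $|y-y'|\le1/M$.

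Fix $\omega$, the coins and the signs. Both runs are then the same function of the successive values of $O$. Given equal previous values, the next values have means that differ by at most $1/M$. By induction, the two sequences have affinity $\rho\ge1-\tau\pi^2/(8M^2\nu^2)$. Their total variation distance is at most
$$\sqrt{2(1-\rho)}\le\frac{\pi\sqrt\tau}{2M\nu}<\frac1{32}.\tag{9}$$

*Comparison of II and III.* Drive both runs with the same randomness. Consider an iteration before which they agree and $i$ has not been exposed.

- If $\sqrt Mz_{j,i}\notin W$, they give the same answer and expose the same indices.
- If $\sqrt Mz_{j,i}\in W$ and $B=0$ in Run II, then $B=0$ in Run III too. The $z_{j,i}$-entry of $v$ equals $M^{-1/2}$ in both runs, so the answers again agree.

In the remaining case Run II exposes $i$. At that iteration, either coin $i$ fires or $B=1$ in Run III.

Let $\mathcal Q$ be the set of points $q_t$ of Run III at which one of these two events occurs. Coin $i$ fires at most $\tau p_0\le M$ times in expectation. Each stay at a point during which $B=1$ exposes a new index, so there are at most $M$ such stays. Thus $\mathbb E|\mathcal Q|\le2M$. The set $\mathcal Q$ is independent of $\omega_{j,i}$, and (W) gives
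$$\mathbb P(\text{Run II exposes }i)\le\frac{\mathbb E|\mathcal Q|}{64M}\le\frac1{32}.$$

Together with (9), this shows that Run I exposes $i$ with probability at most $1/16$. Ending the phase requires at least $M/8$ exposed indices. By Markov's inequality, this has probability at most $1/2$. ∎

Call iteration $t$ *clean* if the process has not stopped and $Y_k(x_t)\le1/4$ for all $k\ge j$, where $j$ is the current phase.

**Lemma 4.4.** If $T\le2^{-14}NM^2\nu^2$ and $n\ge32\ln(12NT)$, then iterations $1,\dots,T$ are all clean with probability at least $1/4$.

*Proof.* Call a phase short if it begins and lasts at most $\tau$ iterations. By Lemma 4.3 and Markov's inequality, with probability at least $1/3$ fewer than $3N/4$ phases are short. On this event the process runs for more than $N(\tau+1)/4\ge T$ iterations.

Fix $k\in[N]$. Define an auxiliary process by deleting the second term of (7) during phase $k$ and stopping when that phase ends. This process is independent of $u_k$.

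Through phase $k$, the true and auxiliary processes agree until an iteration of phase $k$ has $B=1$ and $Q_k>1/4$. At such an iteration $|A\cup S|>M/4$, so phase $k$ visits no further point. Consequently, every point that the true process visits in phases $1,\dots,k$ up to time $T$ is among the first $T$ points of the auxiliary process.

For fixed $w_k$, Hoeffding's inequality gives
$$\mathbb P_{u_k}(Y_k>1/4)\le e^{-n/32}.\tag{10}$$
A union bound over $k$ and these points leaves probability at least $1/3-NTe^{-n/32}\ge1/4$. ∎

We now realize the oracle by independent samples.

**Lemma 4.5.** Let $T,n$ be as in Lemma 4.4. For every first-moment rule there are a choice of $u$, a starting point with all $w_k=0$, a learning-rate rule, and smooth sample functions $F(x,\xi)$ with the following properties.

1. The variable $\xi$ takes finitely many values, and $\mathbb EF(x,\xi)=F(x)$.
2. The variance of $\nabla F(x,\xi)$ is at most $C_2\nu^2$, and it is zero where $\|\nabla F(x)\|<c_0/3$.
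3. With probability at least $1/4$, $\min_{t\le T}\|\nabla F(x_t)\|\ge c_0$.

If $M=1$, the same holds for every feedback rule.

*Proof.* We choose $\theta_1,\dots,\theta_T$ in order. Once the first $t-1$ are chosen, only finitely many sequences $(g_1,\dots,g_t)$ have positive probability for some $(\omega,u)$. Treat these one at a time. If $\bar m_t\ne0$, choose $\theta_t\in[2/3,1]$ so that $q_{t+1}$ differs from $q_1$ and from all points generated so far. This excludes only finitely many values. In all other cases set $\theta_t=1$.

By Lemma 4.4, we may now fix $(\omega,u)$ so that all $T$ iterations are clean with probability at least $1/4$. The starting point is $\Phi_\omega(0)$, and (6) defines the learning-rate rule.

Each reachable point determines the gradient sequence up to the move that led to it. The last coordinate of (8) is nonzero exactly when $B=1$, so this sequence determines the state on arrival. The state is constant while the iterate stays at that point. Hence $x_t$ alone determines both the conditional law of $g_t$ and whether iteration $t$ is clean.

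Let $\mathcal X$ be the finite set of points reachable at clean iterations $t\le T$. For $y\in\mathcal X$, let $\zeta_y$ have the law of $g-\nabla F(y)$ at $y$. Lemmas 4.1 and 4.2 give $\mathbb E\zeta_y=0$ and $\mathbb E\|\zeta_y\|^2\le C_1\nu^2$. Take $\xi=(\zeta_y)_{y\in\mathcal X}$ with independent components, and define
$$F(x,\xi)=F(x)+\sum_{y\in\mathcal X}\Big(1-\Gamma\big(\|x-y\|/\delta\big)\Big)\langle\zeta_y,x-y\rangle.$$
For small $\delta>0$ the added terms have disjoint supports, on which $\|\nabla F\|\ge c_0/3$. The gradient of the term indexed by $y$ equals $\zeta_y$ at $y$, and its norm never exceeds $(1+\|\Gamma'\|_\infty)\|\zeta_y\|$. This proves properties 1 and 2.

On $\mathcal X$, independent samples reproduce the law of (8). Every clean trajectory thus keeps its probability, and Lemma 4.1 gives property 3.

If $M=1$, then $X$ is the identity and every entry of $\eta_t$ equals $\theta_t$. Once $\theta_1,\dots,\theta_{t-1}$ are chosen, the output of a feedback rule at time $t$ is a function of $g_1,\dots,g_t$ that does not depend on $(\omega,u)$. The same argument therefore applies. ∎

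The last lemma supplies the term that remains when there is no noise.

**Lemma 4.6.** Let $M=1$, $T\le NK/8$ and $n\ge32\ln(12NT)$. For every feedback rule there are a choice of $u$, a starting point with all $w_k=0$, and learning rates in $[1/2,K/2]$ such that the run with exact gradients satisfies $\min_{t\le T}\|\nabla F(x_t)\|\ge c_0$.

*Proof.* Divide $[T]$ into at most $N$ consecutive epochs of length $\lceil K/8\rceil$, the last possibly shorter. In epoch $j$ we answer with $\nabla F_j$, and we give every coordinate except $z_j$ the learning rate $1/2$.

Answers before epoch $j$ do not involve $z_j$. We may therefore choose its initial value so that $z_j\in1/2+\mathbb Z$ when the epoch begins. Within the epoch, let $m$ be the $z_j$-entry of $\bar m_t$.

- If $|m|\ge4/K$, the reachable values of $z_j$ form an interval of length $(K-1)|m|/2\ge1$. We choose a learning rate that lands in $1/2+\mathbb Z$.
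- If $|m|<4/K$, we choose the learning rate $1/2$, and $z_j$ moves by less than $2/K$.

Fewer than $K/8$ moves separate the first and last queries of the epoch. So $z_j$ stays within $1/4$ of $1/2+\mathbb Z$, and $Q_j=0$ at all these queries. The answers therefore do not involve $u_j$.

At the end of the epoch, (10) and a union bound let us choose $u_j$ with $Y_j\le1/4$ at all queries so far. Any remaining $u_k$ are chosen in the same way at time $T$, and any remaining initial values are arbitrary. By Lemma 4.1, every answer equals $\nabla F(x_t)$ and has norm at least $c_0$. ∎

### 4.2. The lower bound for non-convex optimization

**Theorem 4.1.** There are absolute constants $c,C>0$ with the following property. Let $K\ge2$ and $\varepsilon^2\le cL\Delta$, and suppose that
$$1\le T\le c\,\frac{L\Delta}{\varepsilon^2}\,(K+K^2V),\qquad d\ge C\,\frac{L\Delta}{\varepsilon^2}\Big(K+\ln\frac{TL\Delta}{\varepsilon^2}\Big).$$
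For every first-moment rule there are an admissible problem with $x_1=0$ and a learning-rate rule satisfying Assumption 3.1 such that
$$\mathbb P\Big(\min_{t\le T}\|\nabla f(x_t)\|\ge3\varepsilon\Big)\ge\frac14.\tag{11}$$
In particular, (3) fails. For feedback rules the same statement holds with $K+V$ in place of $K+K^2V$.

*Proof.* Set
$$s=\frac{3\varepsilon}{c_0},\qquad N=\Big\lfloor\frac{L\Delta}{4L_0s^2}\Big\rfloor,\qquad \nu^2=\frac{\varepsilon^2V}{C_2s^2},\qquad n=\lceil32\ln(12NT)\rceil.$$
For small $c$, the integer $N$ is positive and of order $L\Delta/\varepsilon^2$. Also, $\nu^2$ is an absolute multiple of $V$. Since $\lfloor K/2\rfloor\ge K/4$, a small enough $c$ ensures that
$$T\le NK/8\qquad\text{or}\qquad T\le2^{-14}N\lfloor K/2\rfloor^2\nu^2.$$
For large $C$ we have $d>N(K/2+n)$.

Consider the normalized rule
$$(g_1,\dots,g_t)\mapsto\frac{2\eta_lL}{L_0s}\,\mathcal M_t(sg_1,\dots,sg_t).$$
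In the first case apply Lemma 4.6 to it, with $F(\cdot,\xi)=F$. In the second case apply Lemma 4.5 with $M=\lfloor K/2\rfloor$. Let $x^\circ$ be the resulting starting point, multiply the resulting learning rates by $2\eta_l$, and define
$$f(x,\xi)=\frac{L_0s^2}{L}\,F\Big(x^\circ+\frac{Lx}{L_0s},\ \xi\Big).$$
The map $x\mapsto x^\circ+Lx/(L_0s)$ carries the run (4) started at $0$ to the normalized run.

By Lemma 4.1, $f$ is $L$-smooth and its initial gap is at most $4NL_0s^2/L\le\Delta$. Gradients are multiplied by $s$. Their variance is thus zero where $\|\nabla f\|<\varepsilon$, and elsewhere it is at most
$$C_2\nu^2s^2=D_0+D_1\varepsilon^2\le D_0+D_1\|\nabla f\|^2.$$
The problem is admissible, and (11) follows from $sc_0=3\varepsilon$. For feedback rules, repeat the argument with $M=1$ in both cases. ∎

### 4.3. Optimality of UAdam

To match the lower bound, we follow the proof of Jiang et al. (2023) with one change. We keep the step lengths $\|x_{t+1}-x_t\|$ instead of bounding them through $\eta_u$. Their stepsize conditions include $\eta_u\le(1-\beta)/(2L\sqrt K)$ and $\eta_u\le1/(2KL)$, and this change replaces them by a single condition free of $K$.

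**Theorem 4.2.** Let $\alpha=1-\beta$. Suppose that $2(1+\lambda)\alpha KD_1\le1$ and $\eta_u\le\alpha/(2L)$. For every admissible problem and every learning-rate rule, UAdam satisfies
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{6\Delta}{\eta_lT}+2(1+\lambda)\alpha KD_0.\tag{12}$$

*Proof.* With sums over $t\in[T]$, write
$$\mathcal G=\sum\mathbb E\|\nabla f(x_t)\|^2,\quad \mathcal V=\sum\mathbb E\|g_t-\nabla f(x_t)\|^2,\quad \mathcal S=\sum\mathbb E\|x_{t+1}-x_t\|^2,\quad \mathcal E=\sum\mathbb E\|\bar m_t-\nabla f(x_t)\|^2.$$
Let $\delta_t=\|m_t-\nabla f(x_t)\|^2$ and $x_0=x_1$. Under Assumptions 2.1 and 2.2, the variance recursion (Jiang et al., 2023, Lemma 4.1) states that
$$\mathbb E_t\delta_t\le\beta\delta_{t-1}+\frac{\beta^2L^2}{\alpha}\|x_t-x_{t-1}\|^2+\alpha^2\,\mathbb E_t\|g_t-\nabla f(x_t)\|^2.$$
Here $\delta_0=\|\nabla f(x_1)\|^2\le2L\Delta$. By convexity, $\|\bar m_t-\nabla f(x_t)\|^2\le\delta_t+\alpha\lambda\|g_t-\nabla f(x_t)\|^2$. Summing over $t$ gives
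$$\mathcal E\le\frac{2L\Delta}\alpha+\frac{L^2}{\alpha^2}\mathcal S+(1+\lambda)\alpha\mathcal V.\tag{13}$$

Next,
$$-2\langle\nabla f(x_t),\eta_t\bar m_t\rangle=\|\sqrt{\eta_t}(\bar m_t-\nabla f(x_t))\|^2-\|\sqrt{\eta_t}\nabla f(x_t)\|^2-\|\sqrt{\eta_t}\bar m_t\|^2,$$
and $\|\sqrt{\eta_t}\bar m_t\|^2\ge\|x_{t+1}-x_t\|^2/\eta_u$. Summing the descent inequality for $L$-smooth functions yields
$$\eta_l\mathcal G+(1/\eta_u-L)\mathcal S\le2\Delta+\eta_u\mathcal E.$$
The stepsize condition implies $1/\eta_u-L\ge L/\alpha\ge\eta_uL^2/\alpha^2$. After inserting (13), the terms in $\mathcal S$ can be dropped, so
$$\eta_l\mathcal G\le3\Delta+(1+\lambda)\alpha\eta_u(D_0T+D_1\mathcal G).$$
The coefficient of $\mathcal G$ on the right is at most $\eta_l/2$, and (12) follows. ∎

Let $T^*$ be the least $T$ such that, in every dimension, some first-moment rule achieves (3) for all admissible problems and all learning-rate rules. Define $T^*_{\rm fb}$ in the same way for feedback rules.

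**Corollary 4.1.** For $K\ge2$ and $\varepsilon^2\le cL\Delta$,
$$T^*=\Theta\Big(\frac{L\Delta}{\varepsilon^2}(K+K^2V)\Big),\qquad T^*_{\rm fb}=\Theta\Big(\frac{L\Delta}{\varepsilon^2}(K+V)\Big).$$
UAdam attains the first order for every $\lambda\in[0,1]$.

*Proof.* Theorem 4.1 gives both lower bounds. Take $\alpha=1/(1+8KV)$ in Theorem 4.2. Multiplying $\bar m_t$ by a constant rescales $\eta_l$ and $\eta_u$ together, so we may assume $\eta_u=\alpha/(2L)$. The right side of (12) is then at most $12KL\Delta/(\alpha T)+\varepsilon^2/2$. This proves the first upper bound. The second is Proposition A.1. ∎

We can also state the result in the form of the UAdam theorem.

**Corollary 4.2.** Let $a,b>0$. Suppose that for every $d$ and $\Delta$, some first-moment rule guarantees
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{a\Delta}T+b$$
for all $T$, all admissible problems and all learning-rate rules. Then
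$$a\ge\frac c2\,L\Big(K+K^2D_1+\frac{K^2D_0}b\Big).$$

*Proof.* Take $\varepsilon^2=b$ and $\Delta$ large, and let $T$ be the largest integer allowed in Theorem 4.1. Then $T\ge cL\Delta(K+K^2V)/(2b)$. By (11), $9b/4\le a\Delta/T+b$, and hence $a\ge bT/\Delta$. ∎

**Remark 4.1.** Corollary 4.2 gives $ab\ge\frac c2K^2LD_0$. With $\eta_u=\alpha/(2L)$, the bound (12) has $ab=24(1+\lambda)K^2LD_0$ for every permitted $\beta$. For $\lambda\in[0,1]$, varying $\beta$ thus traces the optimal trade-off between rate and neighborhood, up to constants. Under strong growth ($D_0=0$), the best coefficient of $1/T$ has order $L\Delta(K+K^2D_1)$.

**Remark 4.2.** The learning-rate rule in Theorem 4.1 is chosen after the first-moment rule. The theorem limits what can be deduced from Assumption 3.1, and it does not assert that Adam's own second moment is a worst case. The sample functions are smooth, but their smoothness constants are not bounded in terms of $L$. The result therefore does not cover the stronger assumptions used for variance reduction. Appendix B shows that high dimension is necessary.

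## 5. Conclusion

We have determined the complexity of smooth non-convex stochastic optimization when one first moment must serve all bounded coordinatewise learning rates. The factor $K^{5/2}$ in the UAdam guarantee can be lowered to $K^2$, and no function of the past gradients lowers it further. A better guarantee needs stronger assumptions or information about the learning rates actually used. With that information, the stochastic term no longer depends on $K$. The exact complexity in a fixed dimension remains open.

## Appendix A. An optimal feedback rule

The following recursion is error feedback, with multiplication by $\eta_t/\eta_u$ in the role of the compressor. The proof is the virtual-iterate argument of Stich and Karimireddy (2019), included for completeness.

**Proposition A.1.** Let $\gamma=1/(8L(K+V))$, $\bar m_0=0$, and
$$\bar m_t=\Big(1-\frac{\eta_{t-1}}{\eta_u}\Big)\bar m_{t-1}+\frac\gamma{\eta_u}g_t.$$
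For every admissible problem and every learning-rate rule, (3) holds whenever $T\ge64L\Delta(K+V)/\varepsilon^2$.

*Proof.* Put $r_1=0$, $r_{t+1}=(\eta_u-\eta_t)\bar m_t$ and $y_t=x_t-r_t$. Then
$$y_{t+1}=y_t-\gamma g_t,\qquad r_{t+1}=(1-\eta_t/\eta_u)(r_t+\gamma g_t).$$
The entries of $1-\eta_t/\eta_u$ lie in $[0,1-1/K]$. Young's inequality gives
$$\mathbb E_t\|r_{t+1}\|^2\le(1-1/K)\|r_t\|^2+K\gamma^2\|\nabla f(x_t)\|^2+\gamma^2\,\mathbb E_t\|g_t-\nabla f(x_t)\|^2.$$
With $\mathcal G,\mathcal V$ as in Theorem 4.2, it follows that $\sum_{t\le T}\mathbb E\|r_t\|^2\le K^2\gamma^2\mathcal G+K\gamma^2\mathcal V$. By smoothness,
$$\mathbb E_tf(y_{t+1})\le f(y_t)-\frac\gamma2\|\nabla f(x_t)\|^2+\frac{\gamma L^2}2\|r_t\|^2+\frac{L\gamma^2}2\mathbb E_t\|g_t\|^2.$$
Summing, and using $\mathcal V\le D_0T+D_1\mathcal G$, we obtain
$$\mathcal G\le\frac{2\Delta}\gamma+(L^2K^2\gamma^2+L\gamma)\mathcal G+(L^2K\gamma^2+L\gamma)\mathcal V\le\frac{2\Delta}\gamma+\frac9{32}\mathcal G+\frac9{64}\varepsilon^2T.$$
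Hence $\mathcal G/T\le4\Delta/(\gamma T)+\varepsilon^2/2\le\varepsilon^2$. ∎

## Appendix B. The role of the dimension

**Proposition B.1.** Let $D_1=0$ and $J=\lceil8KL\Delta/\varepsilon^2\rceil+1$. In dimension $d$ there is a first-moment rule with the following property. For every admissible problem and every learning-rate rule, with probability at least $9/10$ it reaches a point with $\|\nabla f\|\le\varepsilon$ within $\mathcal O\big(J(1+dV)\ln(10dJ)\big)$ iterations.

*Proof.* Use $J$ rounds, and put $a=\varepsilon/(4\sqrt d)$. In each round, output zero while collecting $\mathcal O((1+dV)\ln(10dJ))$ gradients. Form a median of batch means in each coordinate. By Chebyshev's and Hoeffding's inequalities, each estimate has error at most $a$, except with probability $1/(10dJ)$. So all estimates are accurate with probability at least $9/10$.

Soft-threshold the estimates at level $a$ to obtain a vector $v$, and output $v/(L\eta_u)$. When the estimates are accurate, each $v_i$ lies between $0$ and $\partial_if$, and $\|v-\nabla f\|\le\varepsilon/2$. The step then decreases $f$ by at least $\|v\|^2/(2KL)$. This exceeds $\varepsilon^2/(8KL)$ if $\|\nabla f\|>\varepsilon$, which cannot happen in all $J$ rounds. ∎

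Up to logarithms, the factor $K^2$ in Theorem 4.1 therefore requires the dimension to grow at least linearly in $K$.
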